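# A Short Proof of the Optimality of the Doubly-Enhanced EM Algorithm for Tensor Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering tensor-valued observations requires estimating many parameters from few samples. The doubly-enhanced EM (DEEM) algorithm of Mai, Zhang, Pan and Deng does so under a tensor normal mixture model. Their main theorems state that it converges geometrically and that its excess clustering error has the minimax rate $s\log p/n$. We give a short, self-contained proof. The upper bound applies two textbook concentration inequalities on one finite set and is deterministic from there on. It needs no analysis of the population EM operator, no empirical process indexed by the iterates, and no concentration result for tensors. The sparsity requirement in the upper bound is relaxed from $s^2\log p=o(n)$ to $s\log p=o(n)$, and the dependence on the cluster separation becomes explicit. The lower bound follows from a counting argument and the Cauchy–Schwarz inequality.

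**Keywords:** Clustering; Convexity; EM Algorithm; Kronecker Product; Minimax; Sparse Operator Norm.

## 1 Introduction

Observations in imaging and genomics often come as multi-way arrays with far more entries than there are subjects. Mai et al. (2020) proposed to cluster such data with the DEEM algorithm, which combines a penalized estimate of the discriminant tensor with a moment estimate of a Kronecker product covariance. For two well-separated clusters, their Theorem 1 bounds the estimation error along the iterations, and their Theorem 2 establishes the minimax optimality of the resulting rule. The purpose of this article is to prove both results simply.

Every iteration of an EM algorithm reuses the same data, and this is the main obstacle to its analysis. The usual approach goes back to Balakrishnan et al. (2017). One shows that the population EM operator is a contraction, and then that the sample operator is uniformly close to it on a basin of parameters. Cai et al. (2019) carried this out for sparse Gaussian mixtures, and Wang et al. (2023) for sparse mixtures of regressions. Mai et al. (2020) describe their proof as related to that of Cai et al. (2019), with substantial further work on the mode-wise covariance estimators. For the unpenalized algorithm in lower dimensions, Bing et al. (2025) instead compare the sample update with the sample update at the true parameter. They control the difference through the population contraction and the uniform convergence of empirical derivatives.

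We make the same comparison as Bing et al. (2025), but at the level of the $n$ posterior weights. Three observations then suffice.

1. The projections of the noise on any nearly sparse direction split into a bounded vector and a vector of very small average size. Since the distance to a cube is a convex function, this has to be checked for only finitely many directions. The contraction of the E-step then follows from the mean value theorem.
2. The M-step is stable under an arbitrary perturbation of the weights, by the Cauchy–Schwarz inequality. Their dependence on the data is therefore irrelevant.
3. The DEEM covariance is a fixed function of the ordinary within-cluster scatter matrix, and this function is Lipschitz at the truth in the sparse operator norm. The tensor structure enters nowhere else.

Several ingredients are borrowed. Bounding an update uniformly over label assignments is familiar from the analysis of Lloyd's algorithm by Lu and Zhou (2016). Splitting projections into bounded and exceptional parts is a standard device for random matrices (e.g., Adamczak et al. 2010), and so are convex hulls of sparse nets (Mendelson et al. 2008). Our inequality for Kronecker products parallels the one for restricted isometry constants in Jokar and Mehrmann (2009). The lasso step is the usual basic inequality (Bickel et al. 2009), with a penalty level as in Bellec et al. (2018) that decreases as in Yi and Caramanis (2015). The lower bound follows the plan of Azizyan et al. (2013) and Cai et al. (2019). In place of a packing and Fano's inequality, it uses ball counting (Duchi and Wainwright 2013) and a chi-square bound (Guntuboyina 2011).

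Sections 2 and 3 review the model and the algorithm. Section 4 states the theorems and explains where the original statements need to be made precise. Section 5 is a brief discussion. Complete proofs are given in the Supplementary Materials that follow it.

## 2 The Model

### 2.1 Notation and Preliminaries

We identify a tensor in $\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization in $\mathbb R^p$, where $p=\prod_m p_m\ge2$. Thus $\log p=\sum_m\log p_m$. The order $M$ is fixed. We write $\|\cdot\|$ for the Euclidean norm, and $\|z\|_n=\|z\|/\sqrt n$ for $z\in\mathbb R^n$.

Fix an integer $1\le s\le p$. For a matrix $A$, let $\|A\|_{(s)}$ be the largest operator norm of a submatrix with at most $s$ rows and $s$ columns. For a vector, this is the Euclidean norm of its $s$ largest entries in absolute value. We also use the norm
$$N(u)=\|u\|+\|u\|_1/\sqrt s .$$
The logistic function is $\sigma(x)=1/(1+e^{-x})$. Both $\sigma$ and $\sigma'$ are 1-Lipschitz, and $0<\sigma'(x)\le e^{-|x|}$.

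### 2.2 The tensor normal mixture model and the optimal rule

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$\Pr(Y=k)=\pi_k^*\quad(k=1,2),\qquad X=\mu_Y^*+Z,\qquad Z\sim \mathrm N(0,\Sigma^*),\qquad \Sigma^*=\Sigma_M^*\otimes\cdots\otimes\Sigma_1^*,$$
and $Z$ is independent of $Y$. Only the $X_i$ are observed. Let $\theta^*$ collect the parameters, and put
$$\delta^*=\mu_2^*-\mu_1^*,\qquad B^*=(\Sigma^*)^{-1}\delta^*,\qquad \Delta^*=\langle\delta^*,B^*\rangle,\qquad D=\sqrt{\Delta^*}.$$

A *state* is a tuple $\vartheta=(\pi_1,\pi_2,\mu_1,\mu_2,B)$ with $\pi_1,\pi_2>0$ and $\pi_1+\pi_2=1$. Its score is
$$L_\vartheta(x)=\log(\pi_2/\pi_1)+\langle x-(\mu_1+\mu_2)/2,\;B\rangle ,$$
and its rule $\phi_\vartheta$ assigns $x$ to Cluster 2 when $L_\vartheta(x)>0$. The true score $L^*$ satisfies $\Pr(Y=2\mid X)=\sigma(L^*(X))$, so it gives the Bayes rule.

The clustering error of a rule is $R(\phi)=\min_\Pi\Pr\{\Pi(\phi(X))\ne Y\}$, where $\Pi$ ranges over the two label permutations. For an estimated rule, the probability is over a new pair $(X,Y)$, with the sample held fixed. The error of the Bayes rule is denoted by $R(\mathrm{Opt})$.

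## 3 The doubly-enhanced EM algorithm

One cycle of DEEM maps a state $\vartheta$ to a new state as follows.

**Weights.** Set $w_{i2}=\sigma(L_\vartheta(X_i))$ and $w_{i1}=1-w_{i2}$.

**Moments.** Set
$$\hat\pi_k=\frac1n\sum_i w_{ik},\qquad \hat\mu_k=\frac1{n\hat\pi_k}\sum_i w_{ik}X_i,\qquad S=\frac1n\sum_{i,k}w_{ik}(X_i-\hat\mu_k)(X_i-\hat\mu_k)^{\mathsf T}.$$
Each of the $p/p_m$ mode-$m$ fibers indexes a $p_m\times p_m$ principal submatrix of $S$. Let $S_{[m]}$ be the average of these submatrices. This is exactly the intermediate mode-$m$ covariance estimator of DEEM. After the rescaling prescribed by the algorithm, the Kronecker product of the $M$ estimators is
$$\hat\Sigma=\mathcal K(S):=S_{11}\bigotimes_{m=M}^{1}\frac{S_{[m]}}{(S_{[m]})_{11}}. \tag{3.1}$$
The algorithm never forms $S$, which serves only for the analysis.

**Discriminant tensor.** With $\hat\delta=\hat\mu_2-\hat\mu_1$, take any
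$$\hat B\in\arg\min_B\;\{B^{\mathsf T}\hat\Sigma B-2\langle B,\hat\delta\rangle+\lambda\|B\|_1\}. \tag{3.2}$$

Given initial values $\hat\pi_k^{(0)},\hat\mu_k^{(0)}$ and a positive semidefinite $\hat\Sigma^{(0)}$, the cycle can be entered in two ways.

- **(S1)** The first weights use a given tensor $\hat B^{(0)}$. This is the start to which the initialization condition of Mai et al. (2020) refers.
- **(S2)** The first weights use the solution $\hat B^{(1)}$ of (3.2) at $(\hat\Sigma^{(0)},\hat\delta^{(0)},\lambda^{(1)})$. This is the order printed in their Algorithm 1.

We treat both. In either case $\hat B^{(t)}$, $t\ge1$, is computed with penalty $\lambda^{(t)}$, and $\hat\vartheta^{(t)}$ is the state that contains $\hat B^{(t)}$.

## 4 Theoretical studies

### 4.1 Parameter space and technical definitions

As in Mai et al. (2020), $\Theta$ consists of the parameters with
$$\pi_k^*\in(c_\pi,1-c_\pi),\quad C_m^{-1}I\preceq\Sigma_m^*\preceq C_mI,\quad \|B^*\|_0\le s,\quad\|B^*\|_1\le C_b,\quad \Delta^*\ge\Delta_0 ,$$
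where $0<c_\pi<1/2$. Let $C_0=\prod_mC_m$. Then $\Delta^*\le C_0C_b^2$ on $\Theta$. It therefore matters that our threshold for $\Delta_0$ does not depend on $C_b$, since otherwise $\Theta$ could be empty.

The original paper measures the initial error as follows. Let $\Gamma(s)$ be the set of $u$ with $2\|u_{J^c}\|_1\le4\|u_J\|_1+3\sqrt s\|u\|$ for some $|J|=s$. Let $\|v\|_{2,s}=\sup|\langle u,v\rangle|$ and $\|A\|_{2,s}=\sup\|Au\|$, with suprema over unit vectors $u\in\Gamma(s)$. Then
$$d_0=\max_k|\hat\pi_k^{(0)}-\pi_k^*|\;\vee\;\max_k\|\hat\mu_k^{(0)}-\mu_k^*\|_{2,s}\;\vee\;\|(\hat\Sigma^{(0)}-\Sigma^*)B^*\|_{2,s}.$$
Directly from the definitions,
$$\|v\|_{(s)}\le\|v\|_{2,s}\le\|v\|,\qquad N(u)\le6\|u\|\quad\text{for }u\in\Gamma(s). \tag{4.1}$$
In the proofs we measure the error of a state by
$$\mathcal E(\vartheta)=|\pi_2-\pi_2^*|\;\vee\;\max_k\|\mu_k-\mu_k^*\|_{(s)}\;\vee\;N(B-B^*).$$

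### 4.2 Initialization condition

Fix $0<a_\pi<c_\pi$. The initial value may depend on the data, and we assume:

**(C1′)** $d_0\vee\|\hat B^{(0)}-B^*\|<c_\pi-a_\pi$ and $\hat B^{(0)}-B^*\in\Gamma(s)$.

Condition (C1) of Mai et al. (2020) has the same cone requirement and bounds the same error by $r\Delta^*$, where $r<(c_\pi-a_\pi)/\Delta^*$. It thus implies (C1′). Its other restrictions on $r$ are not needed.

Under (S2), the tensor $\hat B^{(0)}$ is never used. The requirements on it are then replaced by the restricted eigenvalue condition
$$u^{\mathsf T}\hat\Sigma u\ge\|u\|^2/(2C_0)\quad\text{whenever }N(u)\le6\|u\| \tag{RE}$$
on $\hat\Sigma=\hat\Sigma^{(0)}$. Any other positive constant in (RE) can be accommodated by enlarging $C_0$. The initial error is
$$e_0=d_0\vee\|\hat B^{(0)}-B^*\|\ \text{ under (S1)},\qquad e_0=12d_0/\kappa\ \text{ under (S2)},$$
where $\kappa$ is the constant in (4.2) below.

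### 4.3 Main theorems

Let $\varepsilon_n=\sqrt{s\log p/n}$ and $A_0=\hat\pi_2^{(0)}\vee\|\hat\delta^{(0)}\|_{2,s}\vee\|\hat\Sigma^{(0)}\|_{2,s}$. In terms of $\Lambda_t=\sqrt s\,\lambda^{(t)}$, the tuning of Mai et al. (2020) is
$$\Lambda_0=C_dA_0+C_\lambda\varepsilon_n,\qquad \Lambda_{t+1}=\kappa\Lambda_t+\frac{1-\kappa^{t+1}}{1-\kappa}\,C_\lambda\varepsilon_n. \tag{4.2}$$
Constants hidden in $\lesssim$ do not depend on $n$, $p$, $s$, $t$ or $\theta^*\in\Theta$.

**Theorem 1.** *Fix $\kappa\in(0,1/2)$. Let $\Delta_0$ exceed a threshold depending only on $c_\pi,a_\pi,C_0,M,\kappa$, and let $C_\lambda$ be a sufficiently large constant. Suppose that $\theta^*\in\Theta$, that $s\log p=o(n)$, and that the initial value is as in Section 4.2. There is a constant $c_0>0$ such that, for large $n$, the following holds with probability at least $1-9/p$. Whenever*
$$e_0\le C_dA_0\le c_0D/2, \tag{4.3}$$
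*all iterates satisfy*
$$\|\hat B^{(t)}-B^*\|\lesssim\kappa^tC_dA_0+\sqrt{s\log p/n}.$$
*In particular:*

*(a) The choice $C_d=(e_0\vee\varepsilon_n)/A_0$ satisfies (4.3) and gives*
$$\|\hat B^{(t)}-B^*\|\lesssim\kappa^te_0+\sqrt{s\log p/n}.$$
*The error is $\lesssim\varepsilon_n$ once $t\ge\log(ne_0)/\log(1/\kappa)$.*

*(b) If $\|\hat\Sigma^{(0)}\|_{2,s}\le\sqrt{\Delta_0}$, the fixed choice $C_d=c_0/(4\sqrt{C_0})$ satisfies (4.3). The error is $\lesssim\varepsilon_n$ once $t\ge\log(\sqrt n)/\log(1/\kappa)$.*

**Theorem 2.**

1. *Under the conditions of Theorem 1, on the same event, and for $C_d$ and $t$ as in (a) or (b),*
$$R(\phi_{\hat\vartheta^{(t)}})-R(\mathrm{Opt})\lesssim s\log p/n .$$
2. *Suppose that $0<\Delta_0<C_0C_b^2$, $2\le s\le p$ and $s^2\log p=o(n)$. There is a constant $c>0$ such that, for large $n$, every estimated rule $\hat\phi$, even one that uses the labels $Y_i$, satisfies*
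$$\sup_{\theta^*\in\Theta}\Pr\Big\{R(\hat\phi)-R(\mathrm{Opt})\ge c\,\frac{s\log(ep/s)}n\Big\}\ge1-\Big(2\vee\frac ps\Big)^{-(s-1)/24}>\frac1{40}.$$
*Hence the rate in part 1 is minimax optimal when $s\le p^{1-\epsilon}$ for a fixed $\epsilon>0$.*

Theorem 1(a) and Theorem 2 are Theorems 1 and 2 of Mai et al. (2020), with some qualifications made explicit. Under (S1), the case $t=0$ shows that the initial error must include that of $\hat B^{(0)}$. The other qualifications in Theorem 1 cannot simply be dropped either. To see this, take $M=1$, $p=2$ and $\Sigma^*=I$. Start at the true proportions, means and $B^*$, with $\hat\Sigma^{(0)}B^*=B^*$, so that $d_0=0$.

- Let $B^*=(D,0)$ and $\hat\Sigma^{(0)}=I$. If $C_d$ is fixed, $\lambda^{(1)}$ stays away from zero and $\hat B^{(1)}$ has a constant bias. The bound $\kappa^td_0+\varepsilon_n$ therefore requires $C_d$ to scale with the initial error, as in (a). Wang et al. (2023) use this scaling too.
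- With the same $B^*$, let $\hat\Sigma^{(0)}=\mathrm{diag}(1,H)$. For fixed $C_d$ and large $H$, we get $\hat B^{(1)}=0$. The weights are then constant and all later $\hat B^{(t)}$ vanish. So (b) needs a bound on $\hat\Sigma^{(0)}$.
- Under (S2), let $B^*\propto(2,1)$ and let $\hat\Sigma^{(0)}$ approach the projection onto $B^*$. For any $\lambda^{(1)}>0$, the second entry of $\hat B^{(1)}$ tends to zero. So (S2) needs a condition such as (RE).

The range of $s$ in the optimality claim is also natural, because outside it a well-initialized algorithm can improve on $s\log p/n$. With $\eta^2=s\log(ep/s)/n$, Proposition 1 and Lemma 6 below give the rate $s\log(ep/s)/n$, which matches part 2 for every $s\ge2$. For $s=1$, the largest entry of $\hat B^{(t)}$ identifies the active coordinate, and the same results applied to that coordinate give $O_P(1/n)$.

### 4.4 Cluster separation

The upper bounds come from the following finite-sample result, in which $C_b$ plays no role. Put $a=a_\pi\wedge(c_\pi/2)$ and $c_1=(64C_0)^{-2}$. For any $\eta\ge\sqrt{s\log(ep/s)/n}$, put
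$$\rho=e^{-c_1D^2}+\eta .$$

**Proposition 1.** *There are constants $c_0,C_*>0$, depending only on $a,C_0,M$, with the following property. Let $\theta^*\in\Theta$, $D\ge1$ and $C_*D^7\rho\le\kappa<1$. With probability at least $1-9e^{-n\eta^2}$, every run of type (S1) for which*
$$\min_k\hat\pi_k^{(0)}\ge a,\qquad \mathcal E(\hat\vartheta^{(0)})\le36C_0\Lambda_0,$$
$$\Lambda_t\le c_0D\quad\text{and}\quad\Lambda_{t+1}\ge\kappa\Lambda_t+C_*D^5\eta\qquad(t\ge0)$$
*satisfies $\min_k\hat\pi_k^{(t)}\ge a$ and $\mathcal E(\hat\vartheta^{(t)})\le36C_0\Lambda_t$ for all $t$.*

Thus the initial errors in the means and in $B^*$ may be a constant fraction of the Mahalanobis distance $D$. For large $n$, the factor $\kappa$ may be exponentially small in $\Delta^*$. This quantifies the observation of Mai et al. (2020) that better separated clusters need fewer iterations.

## 5 Discussion

We have obtained the guarantees for DEEM from a single event that does not involve the algorithm. The form of the covariance estimator enters only through Lemma 3. Any positive semidefinite function of $S$ with the same Lipschitz property may replace it. Taking $M=1$ gives $\mathcal K(S)=S$, which covers the vector iteration of Cai et al. (2019). We have not optimized the powers of $D$. Like the original theorems, ours concern two clusters and take the initial value as given.

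---

# Supplementary Materials

In Sections A–C, the letter $C$ denotes a constant that depends only on $a,C_0,M$ and may change between occurrences. The algorithm commutes with translations, so we assume $\mu_2^*=-\mu_1^*=\delta^*/2$. The eigenvalues of $\Sigma^*$ lie in $[C_0^{-1},C_0]$, and hence
$$\|\delta^*\|\vee\|B^*\|\le\sqrt{C_0}\,D,\qquad N(B^*)\le2\sqrt{C_0}\,D .$$
The hypothesis of Proposition 1 gives $\rho<1/C_*$. As $C_*$ will be large, we may assume that $\eta\le1$ and $D^2\ge8\log(1/a)$.

The true posterior weights are $\xi_{i2}=\sigma(L^*(X_i))$ and $\xi_{i1}=1-\xi_{i2}$. By conditioning on $X_i$, we have $\mathrm E\xi_{ik}=\pi_k^*$ and $\mathrm E\xi_{ik}X_i=\pi_k^*\mu_k^*$. Write $\xi=(\xi_{i2})_{i\le n}$, $w=(w_{i2})_{i\le n}$ and $\mathbf Zu=(\langle Z_i,u\rangle)_{i\le n}$.

## A The good event

We use two standard inequalities.

- *Bernstein's inequality* (Vershynin 2018, Sections 2.7–2.8). The mean of $n$ i.i.d. variables with sub-exponential norm at most $b$ deviates from its expectation by more than $tb$ with probability at most $2e^{-cn(t\wedge t^2)}$, where $c>0$ is absolute. The sub-exponential norm of a product of two variables is at most the product of their sub-Gaussian norms.
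- *Gaussian concentration* (Boucheron et al. 2013, Theorem 5.6). An $l$-Lipschitz function of a standard normal vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2l^2)}$.

Let $\mathcal U$ be the set of $s$-sparse vectors of norm at most one. Split any $u$ into blocks $u_1,u_2,\dots$ of $s$ coordinates, in decreasing order of magnitude. Then $\|u_{j+1}\|\le\|u_j\|_1/\sqrt s$, so $\sum_j\|u_j\|\le N(u)$ and $u\in N(u)\,\mathrm{conv}\,\mathcal U$. Consequently,
$$|\langle u,v\rangle|\le N(u)\|v\|_{(s)},\qquad|u^{\mathsf T}Au|\le N(u)^2\|A\|_{(s)}. \tag{A.1}$$

For each support of size $s$, take a $1/2$-net of the unit sphere with at most $5^s$ points, and let $\mathcal N$ be the union of these nets. Then $\|v\|_{(s)}\le2\max_{u\in\mathcal N}\langle u,v\rangle$ for all $v$, which means that $\mathcal U\subset2\,\mathrm{conv}\,\mathcal N$. Thus
$$u\in2N(u)\,\mathrm{conv}\,\mathcal N\quad\text{for all }u,\qquad|\mathcal N|\le(5ep/s)^s\le e^{3n\eta^2}. \tag{A.2}$$

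**Lemma 1.** *Let $\tau=D/(16\sqrt{C_0})$. With probability at least $1-9e^{-n\eta^2}$, both of the following hold.*

*(i) For $k=1,2$, each of*
$$\Big|\frac1n\sum_i\xi_{ik}-\pi_k^*\Big|,\qquad\Big\|\frac1n\sum_i\xi_{ik}X_i-\pi_k^*\mu_k^*\Big\|_{(s)},\qquad\Big\|\frac1n\sum_iX_iX_i^{\mathsf T}-\mathrm EXX^{\mathsf T}\Big\|_{(s)}$$
*is at most $CD^2\eta$.*

*(ii) For every $u\in\mathbb R^p$, we can write $\mathbf Zu=g+g'$ with $\|g\|_\infty\le\tau N(u)$ and $\|g'\|_n\le C\rho N(u)$.*

*Proof.* (i) For $u,v\in\mathcal N$, the variables $\xi_{i2}$, $\xi_{ik}\langle u,X_i\rangle$ and $\langle u,X_i\rangle\langle v,X_i\rangle$ have sub-exponential norm at most $CD^2$. By Bernstein's inequality, each of the corresponding averages is within $CD^2\eta$ of its mean, except with probability $2e^{-7n\eta^2}$. There are at most $4e^{6n\eta^2}$ such averages. Since $\mathcal U\subset2\,\mathrm{conv}\,\mathcal N$, part (i) holds except with probability $8e^{-n\eta^2}$.

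(ii) Let $F(z)$ be the $\|\cdot\|_n$-distance from $z$ to the cube $[-\tau/2,\tau/2]^n$. This function is convex and $n^{-1/2}$-Lipschitz. For $u\in\mathcal N$, the entries of $\mathbf Zu$ are i.i.d. centered normal variables with variance at most $C_0$. Therefore
$$\mathrm EF(\mathbf Zu)^2=\mathrm E\big(|\langle Z,u\rangle|-\tau/2\big)_+^2\le\int_0^\infty4t\,e^{-(\tau^2/4+t^2)/(2C_0)}\,dt=4C_0e^{-2c_1D^2}.$$
By Gaussian concentration, $F(\mathbf Zu)\le2\sqrt{C_0}\,e^{-c_1D^2}+\sqrt{8C_0}\,\eta$, except with probability $e^{-4n\eta^2}$. Hence, except with probability $e^{-n\eta^2}$, we have $F(\mathbf Zu)\le C\rho$ on all of $\mathcal N$. By convexity, the same bound holds on $\mathrm{conv}\,\mathcal N$. For general $u\neq0$, apply it to $u/(2N(u))$, using (A.2), and rescale. ∎

Sections B and C are deterministic and take place on this event.

## B Proof of Proposition 1

### B.1 The weights

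Consider a state $\vartheta$ with $\min_k\pi_k\ge a$ and $\mathcal E=\mathcal E(\vartheta)\le D$. Put $u=B-B^*$. The error of its score is the affine function
$$h(x)=L_\vartheta(x)-L^*(x)=\log\frac{\pi_2}{\pi_1}-\log\frac{\pi_2^*}{\pi_1^*}-\Big\langle\frac{\mu_1+\mu_2}2,B\Big\rangle+\langle x,u\rangle .$$
We have $\|(\mu_1+\mu_2)/2\|_{(s)}\le\mathcal E$ and $N(B)\le N(B^*)+\mathcal E\le CD$. So (A.1) gives
$$|h(\mu_k^*)|\le CD\,\mathcal E,\qquad k=1,2. \tag{B.1}$$

**Lemma 2.** *There is a constant $0<c_2\le1/(2\sqrt{C_0})$ such that the weights of any state with $\min_k\pi_k\ge a$ and $\mathcal E\le c_2D$ satisfy*
$$\|w-\xi\|_n\le CD^2\rho\,\mathcal E .$$

*Proof.* Apply Lemma 1(ii) twice, to write $\mathbf ZB^*=f+f'$ and $\mathbf Zu=g+g'$. Then
$$\|f\|_\infty\le D^2/8,\qquad\|f'\|_n\le CD\rho,\qquad\|g\|_\infty\le CD\,\mathcal E,\qquad\|g'\|_n\le C\rho\,\mathcal E .$$
The true scores are $\ell_i=L^*(X_i)=\log(\pi_2^*/\pi_1^*)\pm D^2/2+f_i+f_i'$. Since $|\log(\pi_2^*/\pi_1^*)|\le D^2/8$, we have $|\ell_i-f_i'|\ge D^2/4$.

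The estimated scores are $\ell_i+r_i+g_i'$, where $r_i=h(\mu^*_{Y_i})+g_i$. By (B.1), $|r_i|\le CD\,\mathcal E$, and this is at most $D^2/8$ when $c_2$ is small. For $|z|\le D^2/8$,
$$\sigma'(\ell_i+z)\le\sigma'(\ell_i-f_i'+z)+|f_i'|\le e^{-D^2/8}+|f_i'| .$$
The mean value theorem now yields
$$|w_{i2}-\xi_{i2}|\le|g_i'|+CD\,\mathcal E\,\big(e^{-D^2/8}+|f_i'|\big).$$
Take $\|\cdot\|_n$ on both sides and use $e^{-D^2/8}\le\rho$. ∎

### B.2 The moments

**Lemma 3.** *If $\|S-\Sigma^*\|_{(s)}\le x\le1/(2C_0)$, then $\|\mathcal K(S)-\Sigma^*\|_{(s)}\le Cx$.*

*Proof.* A set of at most $s$ index pairs lies in a product of two sets of size at most $s$. The operator norm is multiplicative under Kronecker products, so
$$\|A\otimes A'\|_{(s)}\le\|A\|_{(s)}\|A'\|_{(s)}. \tag{B.2}$$
Every mode-$m$ fiber submatrix of $\Sigma^*$ is a positive multiple of $\Sigma_m^*$. Hence $\mathcal K(\Sigma^*)=\Sigma^*$.

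Because $S_{[m]}$ and $\Sigma^*_{[m]}$ are averages of principal submatrices, $\|S_{[m]}-\Sigma^*_{[m]}\|_{(s)}\le x$, and the eigenvalues of $\Sigma^*_{[m]}$ lie in $[C_0^{-1},C_0]$. In particular, the denominators in (3.1) are at least $1/(2C_0)$. Each of the $M+1$ factors in (3.1) therefore has $\|\cdot\|_{(s)}$-norm at most $C$, and is within $Cx$ of its value at $\Sigma^*$. Replace the factors one at a time and apply (B.2). ∎

**Lemma 4.** *There is a constant $c_3>0$ with the following property. Let $w\in[0,1]^n$ be arbitrary, put $x=\|w-\xi\|_n+\eta$, and suppose that $D^4x\le c_3$. Then $\min_k\hat\pi_k\ge a$, the matrix $\hat\Sigma$ is positive semidefinite and satisfies (RE), and for $k=1,2$,*
$$|\hat\pi_k-\pi_k^*|\;\vee\;\|\hat\mu_k-\mu_k^*\|_{(s)}\;\vee\;\|\hat\delta-\hat\Sigma B^*\|_{(s)}\le CD^5x. \tag{B.3}$$

*Proof.* For $u\in\mathcal U$, Lemma 1(i) gives $n^{-1}\sum_i\langle u,X_i\rangle^2\le CD^2$. By the Cauchy–Schwarz inequality,
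$$\Big|\frac1n\sum_i(w_{ik}-\xi_{ik})\Big|\le x,\qquad\Big|\frac1n\sum_i(w_{ik}-\xi_{ik})\langle u,X_i\rangle\Big|\le CDx .$$
Together with Lemma 1(i), this shows that
$$|\hat\pi_k-\pi_k^*|\vee\|\hat\pi_k\hat\mu_k-\pi_k^*\mu_k^*\|_{(s)}\le CD^2x .$$
Since $\pi_k^*\ge2a$, a small $c_3$ ensures $\hat\pi_k\ge a$. Dividing by $\hat\pi_k$ then gives $\|\hat\mu_k-\mu_k^*\|_{(s)}\le CD^3x$, and so $\|\hat\mu_k\|_{(s)}\le CD$.

Next, $S=n^{-1}\sum_iX_iX_i^{\mathsf T}-\sum_k\hat\pi_k\hat\mu_k\hat\mu_k^{\mathsf T}$, and $\Sigma^*$ satisfies the population version of this identity. Subtracting,
$$S-\Sigma^*=\Big(\frac1n\sum_iX_iX_i^{\mathsf T}-\mathrm EXX^{\mathsf T}\Big)-\sum_k\Big\{(\hat\pi_k\hat\mu_k-\pi_k^*\mu_k^*)\hat\mu_k^{\mathsf T}+\pi_k^*\mu_k^*(\hat\mu_k-\mu_k^*)^{\mathsf T}\Big\}.$$
As $\|uv^{\mathsf T}\|_{(s)}=\|u\|_{(s)}\|v\|_{(s)}$, we obtain $\|S-\Sigma^*\|_{(s)}\le CD^4x$. For small $c_3$, Lemma 3 gives $\|\hat\Sigma-\Sigma^*\|_{(s)}\le CD^4x\le1/(72C_0)$, and (RE) follows from (A.1). The matrix $\hat\Sigma$ is positive semidefinite because $S$ is.

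Finally, $\hat\delta-\hat\Sigma B^*=(\hat\delta-\delta^*)-(\hat\Sigma-\Sigma^*)B^*$, where $B^*$ is $s$-sparse with $\|B^*\|\le CD$. This proves (B.3). ∎

### B.3 The discriminant tensor

**Lemma 5.** *Let $\hat\Sigma$ be positive semidefinite and satisfy (RE). Let $\Lambda=\sqrt s\lambda>0$ and $\|\hat\delta-\hat\Sigma B^*\|_{(s)}\le\Lambda/4$. Then (3.2) has a solution, and every solution satisfies $N(\hat B-B^*)\le36C_0\Lambda$.*

*Proof.* Since $B^*$ is $s$-sparse,
$$\lambda(\|B^*+u\|_1-\|B^*\|_1)\ge\lambda(\|u\|_1-2\sqrt s\|u\|)=\Lambda\{N(u)-3\|u\|\}.$$
Also, $2|\langle u,\hat\delta-\hat\Sigma B^*\rangle|\le\Lambda N(u)/2$ by (A.1). So if the objective at $B^*+u$ does not exceed the objective at $B^*$, then
$$u^{\mathsf T}\hat\Sigma u+\tfrac12\Lambda N(u)\le3\Lambda\|u\| .$$
This forces $N(u)\le6\|u\|$, and (RE) then gives $\|u\|\le6C_0\Lambda$. The sublevel set is thus compact, and all of its points obey the stated bound. ∎

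### B.4 The induction

Take $c_0=c_2/(36C_0)$, and suppose that the conclusion of Proposition 1 holds at step $t$. Then $\mathcal E(\hat\vartheta^{(t)})\le36C_0\Lambda_t\le c_2D$. By Lemma 2, the next weights satisfy
$$x=\|w-\xi\|_n+\eta\le CD^2\rho\Lambda_t+\eta .$$
For large $C_*$, we have $D^4x\le CD^7\rho\le C/C_*\le c_3$. So Lemma 4 applies, and the errors in (B.3) are at most
$$C(D^7\rho\Lambda_t+D^5\eta)\le\frac C{C_*}\,(\kappa\Lambda_t+C_*D^5\eta)\le\frac{\Lambda_{t+1}}4 .$$
Lemma 5 now gives $N(\hat B^{(t+1)}-B^*)\le36C_0\Lambda_{t+1}$. The conclusion therefore holds at step $t+1$. ∎

## C Proofs of the upper bounds

### C.1 Proof of Theorem 1

Take $\eta=\sqrt3\,\varepsilon_n$. This is allowed because $\log(ep/s)\le3\log p$, and it gives $e^{-n\eta^2}\le1/p$. On $\Theta$ we have $D\le\bar D:=\sqrt{C_0}\,C_b$. By (C1′), $\min_k\hat\pi_k^{(0)}\ge a$, $d_0<1/2$ and $e_0\le6/\kappa$.

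Choose $\Delta_0\ge1$ so large that, for all $D\ge\sqrt{\Delta_0}$,
$$C_*D^7e^{-c_1D^2}\le\frac\kappa2,\qquad\frac{c_0}{4\sqrt{C_0}}\Big(\frac D{\sqrt{C_0}}-1\Big)\ge\frac6\kappa. \tag{C.1}$$
Choose $C_\lambda\ge\sqrt3\,C_*\bar D^5$. For large $n$, we have $C_*\bar D^7\eta\le\kappa/2$ and $(1\vee4C_\lambda)\varepsilon_n\le c_0/2$. In particular, $C_*D^7\rho\le\kappa$.

By (4.2), $\Lambda_{t+1}-\kappa\Lambda_t$ lies between $C_\lambda\varepsilon_n$ and $2C_\lambda\varepsilon_n$. Induction and (4.3) give
$$\Lambda_t\le\kappa^tC_dA_0+4C_\lambda\varepsilon_n\le c_0D .$$
The tuning conditions of Proposition 1 thus hold, and it remains to check the first state.

- Under (S1), (4.1) gives $\mathcal E(\hat\vartheta^{(0)})\le6e_0\le36C_0\Lambda_0$.
- Under (S2), $\|\hat\delta^{(0)}-\hat\Sigma^{(0)}B^*\|_{(s)}\le3d_0=\kappa e_0/4\le\Lambda_1/4$. Lemma 5 gives $\mathcal E(\hat\vartheta^{(1)})\le36C_0\Lambda_1$, and we apply Proposition 1 from $t=1$ onward.

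In both cases,
$$\|\hat B^{(t)}-B^*\|\le\mathcal E(\hat\vartheta^{(t)})\le36C_0(\kappa^tC_dA_0+4C_\lambda\varepsilon_n). \tag{C.2}$$

The choice in (a) satisfies (4.3), because $6/\kappa\le c_0D/2$ by (C.1) and $\varepsilon_n\le c_0/2$. For (b), note that $\|\delta^*\|_{(s)}\ge\langle\delta^*,B^*\rangle/\|B^*\|\ge D/\sqrt{C_0}$. By (4.1),
$$D/\sqrt{C_0}-1\le A_0\le2\sqrt{C_0}\,D ,$$
and (4.3) again follows from (C.1). The stated numbers of iterations make $\kappa^te_0\le1/n$ in (a) and $\kappa^t\le n^{-1/2}$ in (b). Both quantities are $\lesssim\varepsilon_n$. ∎

### C.2 Proof of Theorem 2, part 1

Part 1 follows from (C.2) and the next lemma, whose hypotheses hold for every iterate by Proposition 1.

**Lemma 6.** *If $\min_k\pi_k\ge a$ and $\mathcal E=\mathcal E(\vartheta)\le c_2D$, then $R(\phi_\vartheta)-R(\mathrm{Opt})\le C\mathcal E^2$.*

*Proof.* Let $h$ and $u$ be as in Section B.1. For $z\in[-1,1]$, let $G(z)$ be the misclassification probability of the rule with score $L^*+zh$. Given $Y=k$, this score is normal with mean and standard deviation
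$$m_k(z)=L^*(\mu_k^*)+zh(\mu_k^*),\qquad v(z)=\|(\Sigma^*)^{1/2}(B^*+zu)\|\ge D/2 .$$
Thus $G=\pi_1^*\Phi(m_1/v)+\pi_2^*\Phi(-m_2/v)$, where $\Phi$ is the standard normal distribution function. By (B.1) and differentiation of the norm,
$$|m_k|\le CD^2,\qquad|m_k'|\le CD\,\mathcal E,\qquad m_k''=0,\qquad|v'|\le C\mathcal E,\qquad|v''|\le C\mathcal E^2/D .$$
Hence $|(m_k/v)'|\le C\mathcal E$ and $|(m_k/v)''|\le C\mathcal E^2$, which gives $|G''|\le C\mathcal E^2$. The Bayes rule is optimal, so $G'(0)=0$. By Taylor's theorem, $R(\phi_\vartheta)-R(\mathrm{Opt})\le G(1)-G(0)\le C\mathcal E^2$. ∎

## D Proof of the lower bound

In this section, $c>0$ depends only on $\Delta_0$ and may change between occurrences.

**The family of models.** Put
$$k=s-1,\qquad Q=2\lfloor(p-1)/k\rfloor\ge2\vee(p/s),\qquad\gamma^2=\frac{\log Q}{12n},\qquad b=\frac{\sqrt{\Delta_0}}2 .$$
Choose $k$ disjoint blocks of $Q/2$ coordinates from $\{2,\dots,p\}$. Let $z=(z_1,\dots,z_k)$, where $z_j$ is one of the $Q$ signed standard basis vectors of block $j$. Set $\nu_0=(b,0,\dots,0)$ and $\nu_z=\nu_0+\gamma\sum_jz_j$. Consider the model
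$$\pi_1^*=\pi_2^*=1/2,\qquad\Sigma_m^*=C_mI,\qquad\mu_2^*=-\mu_1^*=\sqrt{C_0}\,\nu_z .$$
Here $B^*=2\nu_z/\sqrt{C_0}$ is $s$-sparse, $\Delta^*=4\|\nu_z\|^2\ge\Delta_0$, and $\|B^*\|_1=(\sqrt{\Delta_0}+2k\gamma)/\sqrt{C_0}$. Since $k\gamma\to0$, for large $n$ all these models belong to $\Theta$ and $k\gamma^2\le b^2$.

Divide $X$ by $\sqrt{C_0}$ and code the labels as $y=\pm1$, so that $X\mid y\sim\mathrm N(y\nu_z,I)$. With $W\sim\mathrm N(0,I)$, the excess error of a rule $\phi$ with values $\pm1$ is
$$r_z(\phi)=\min_\pm\;e^{-\|\nu_z\|^2/2}\,\mathrm E\Big[|\sinh\langle\nu_z,W\rangle|\;1\{\pm\phi(W)\ne\mathrm{sign}\langle\nu_z,W\rangle\}\Big].$$

**No rule is good for two distant models.** Suppose that $z$ and $z'$ differ in at least $k/6$ blocks. We claim that, for a constant $c_4>0$ and every $\phi$,
$$r_z(\phi)+r_{z'}(\phi)\ge2c_4k\gamma^2. \tag{D.1}$$
The vectors $\nu_z$ and $\nu_{z'}$ have equal norms. In suitable orthonormal coordinates, the two scores are therefore $\alpha W_1+\beta W_2$ and $\alpha W_1-\beta W_2$, where
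$$\alpha=\|\nu_z+\nu_{z'}\|/2\in[b,2b],\qquad\beta=\|\nu_z-\nu_{z'}\|/2,\qquad k\gamma^2/12\le\beta^2\le b^2 .$$

Suppose first that the same sign attains both minima. The event $\{|W_1|\le\beta/(2\alpha),\ W_2\ge1\}$ has probability at least $c\beta$. On it, the scores have opposite signs and absolute values at least $\beta/2$, so one of the two indicators equals one.

Suppose instead that opposite signs attain the minima. The event $\{W_1\ge2,\ |W_2|\le1\}$ has probability at least $c$. On it, both scores are at least $b\ge\beta^2/b$, so again one of the indicators equals one.

Since $|\sinh x|\ge|x|$ and $\|\nu_z\|^2\le2b^2$, the left side of (D.1) is at least $c\beta^2$ in both cases. This proves the claim.

**Counting.** Let $\mathcal A_z$ be the event $\{r_z(\hat\phi)<c_4k\gamma^2\}$. Fix a sample. By (D.1), all $z$ for which $\mathcal A_z$ occurs agree with any one of them in more than $5k/6$ blocks. Averaging over the $Q^k$ values of $z$ and applying Markov's inequality to $Q^{\mathrm{Bin}(k,1/Q)}$, we get
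$$\operatorname{ave}_z1_{\mathcal A_z}\le\Pr\{\mathrm{Bin}(k,1/Q)>5k/6\}\le(2-1/Q)^kQ^{-5k/6}\le Q^{-k/6}.$$
The last step uses $2-1/Q\le Q^{2/3}$, which holds for $Q=2$ and for $Q\ge4$.

Let $P_z$ and $P_0$ be the laws of the labeled sample under $\nu_z$ and $\nu_0$. For these Gaussian shifts,
$$\mathrm E_0(dP_z/dP_0)^2=e^{n\|\nu_z-\nu_0\|^2}=Q^{k/12}.$$
By the Cauchy–Schwarz inequality,
$$\operatorname{ave}_zP_z(\mathcal A_z)\le\big(Q^{k/12}\;\mathrm E_0\operatorname{ave}_z1_{\mathcal A_z}\big)^{1/2}\le Q^{-k/24}.$$
So for some $z$, the excess error is at least $c_4k\gamma^2$ with $P_z$-probability at least $1-Q^{-k/24}$. Finally, $k\ge s/2$ and $3\log Q\ge\log(ep/s)$, so that $k\gamma^2\ge s\log(ep/s)/(72n)$. This proves part 2 of Theorem 2. ∎
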